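\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Identifying the order of a fractional diffusion in an unknown medium: uniqueness, sharp stability and a bisection algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the order of a spectral fractional diffusion when the underlying symmetric, uniformly elliptic operator $L$ is unknown and has merely bounded measurable coefficients. Let $\partial_tu+\psi(L)u=0$, where $\psi$ belongs to a class of analytic laws that contains the fractional powers and their distributed order and tempered versions. If the unknown initial datum vanishes near a point, then the history of $u$ at that point, unless it is zero, determines the order of $\psi$. For nonnegative data it determines $\psi$ itself, up to an unavoidable affine change of variable. For $\psi(\lambda)=\lambda^s$, nonnegative data and under a priori bounds, an error $\eps$ that is uniform in time changes $s$ by at most $C\eps|\log\eps|^{1/s}$. This modulus is sharp over the admissible class, in which the domain is not fixed. For the stationary equation with given ellipticity bounds, we prove that $s\in(0,1]$ is a Lipschitz function of the solution operator. If $s$ is bounded away from zero, a bisection algorithm attains this rate from polylogarithmically many adaptive experiments, without estimating the medium.
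\end{abstract}

\noindent\textbf{Key words.} identification problems, fractional diffusion, unknown medium, subordination, stability, bisection algorithm.

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11, 35R30, 47A60, 65M32, 65N21.

\section{Introduction}

The order of a fractional model is seldom dictated by first principles, so it has to be inferred from measurements. Sprekels and Valdinoci \cite{SV} posed this as an optimization problem for an evolution equation. Antil, Ot\'arola and Salgado \cite{AOS} treated the stationary equation $L^su=f$ and computed the optimal order by bisection. Both works take the elliptic operator $L$ as known, and \cite{AOS} mentions an unknown diffusion coefficient as a further possibility. That case is the relevant one in practice, since fractional models are used for media whose structure is not known. It also raises a basic question. Measurements see the numbers $\lambda_k^s$, where $\lambda_k$ are the eigenvalues of $L$. If these are unknown, is the order an observable quantity at all, or can a change of medium compensate for a change of order?

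Let us review what is known. Tatar and Ulusoy \cite{TU} and Yamamoto \cite{Y} showed that the history of the solution at one point determines the orders of a space--time fractional equation; see \cite{GNUW} for two spatial exponents. There the operator and the initial datum are known, and \cite{Y} lists stability as open. Lin and Liu \cite{LL} recover finitely many orders and weights from one exterior measurement, again for a known underlying operator. Garc\'ia Trillos and Sanz-Alonso \cite{GS} prove that the Bayesian formulation of the joint problem for order and coefficient is well posed. Guo and Li \cite{GL} study the identifiability of one dimensional subordinate diffusions from the whole transition density. The order of a \emph{time} derivative can be found in an unknown medium \cite{JK}, and H\"older estimates for it are available \cite{AY}. That order appears as an exponent in the time asymptotics of the solution, and the spatial order does not. We are not aware of an earlier result that determines the spatial order from a point observation in an unknown medium.

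We consider the state equation
\begin{equation}\label{eq:state}
\partial_tu+\psi(L)u=0\ \text{ in }\Omega\times(0,\infty),\qquad u(\cdot,0)=f,
\end{equation}
where $Lw=-\operatorname{div}(A\nabla w)+Vw$ is symmetric and uniformly elliptic, with Dirichlet conditions on a bounded domain $\Omega\subset\R^n$. We call $\psi$ the \emph{law}. The model case is $\psi(\lambda)=\lambda^s$, and the admissible class is given in Definition~\ref{def:law}. A sensor at the point $0\in\Omega$ records the \emph{signal}
\[
h(t)=u(0,t).
\]
The identification problem is to find $\psi$ from $h$ when $n$, $\Omega$, $A$, $V$ and $f$ are all unknown, given that $f$ vanishes near the sensor. Our results are the following.

\begin{itemize}
\item Any nonzero signal, on any time interval, determines the order of the law (Theorem~\ref{thm:order}). If $f\ge0$, it determines the whole law up to $\psi(\lambda)\mapsto\psi(\alpha\lambda+\beta)$ (Theorem~\ref{thm:law}). This is our main result. The ambiguity corresponds to replacing $L$ by $\alpha L+\beta$, so no measurement can remove it.

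\item For pure powers and nonnegative data, under the bounds of Assumption~\ref{ass:K}, two signals that are $\eps$--close for all times have orders that differ by at most $C\eps|\log\eps|^{1/s}$, where $s$ is the larger order (Theorem~\ref{thm:stab}). This cannot be improved within that class (Theorem~\ref{thm:sharp}).

\item For the stationary equation on a fixed domain, with given bounds on the coefficients, $|s_1-s_2|\le C\|L_1^{-s_1}-L_2^{-s_2}\|$ on the whole range $s_1,s_2\in(0,1]$ (Theorem~\ref{thm:lip}). If $s\ge a>0$, then $O(|\log\eps|^5)$ adaptively chosen sources, whose states are observed in $\Omega$ with noise level $\eps$, give $s$ with error $O(\eps)$ (Theorem~\ref{thm:alg}). No better rate is possible even if the medium is known.
\end{itemize}

The proofs exploit the one property that all media share: $L$ is local. A classical heat signal is therefore exponentially small for short times, and a nonaffine distortion of the spectrum destroys this smallness. Short time heat kernel decay is also the main tool in \cite{FGKU,LL}, where the operator is known on the observation set and can be applied to the data. We have no such operator at our disposal.

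Some hypothesis on $f$ is needed, as Example~3 in section~\ref{sec:ex} shows. We treat only the spectral definition of the fractional operator, and our stability estimates concern only pure powers.

Section~\ref{sec:prelim} introduces media, laws and signals. Uniqueness is proved in section~\ref{sec:unique} and stability in section~\ref{sec:stab}. Section~\ref{sec:alg} deals with the stationary problem and the algorithm, and section~\ref{sec:ex} contains three examples.

\section{Notation and preliminaries}\label{sec:prelim}

We write $B_r$ for the ball of radius $r$ about the origin, $\C_+$ for the open upper half plane, and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The symbol $\|\cdot\|$ denotes both the norm of $L^2(\Omega)$ and the operator norm on it. The positive constants $c$, $C$, and those hidden in $\lesssim$, may vary from line to line. Each section says what they depend on.

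\subsection{Media}
A \emph{medium} consists of a bounded connected open set $\Omega\subset\R^n$ containing $0$, a measurable symmetric matrix field $A$ and a measurable function $V$ such that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:ell}
\Lambda^{-1}I\le A\le\Lambda I,\qquad 0\le V\le\Lambda .
\end{equation}
The operator $L$ is defined by its quadratic form on $H^1_0(\Omega)$. It has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and an orthonormal basis of real eigenfunctions $\varphi_k$, which are continuous in $\Omega$. Functions of $L$ are defined spectrally.

We use Aronson's bounds \cite{Ar} for the kernel $k_\tau$ of $e^{-\tau L}$. With constants depending only on $n$ and $\Lambda$,
\begin{align}
&0\le k_\tau(x,y)\le C\tau^{-n/2}e^{-c|x-y|^2/\tau},\label{eq:upper}\\
&k_\tau(x,y)\ge c\quad\text{for }x,y\in B_3,\ \tau\in[1,2],\quad\text{provided }B_4\subset\Omega.\label{eq:lower}
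\end{align}

\subsection{Laws}
Sectors of opening larger than $2\pi$ are understood to lie on the Riemann surface of the logarithm.

\begin{definition}[law]\label{def:law}
A function $\psi:(0,\infty)\to(0,\infty)$ with $\psi'>0$ is a law of order $s\in(0,1]$ if:
\begin{itemize}
\item[(L1)] it extends holomorphically to $\C\setminus(-\infty,0]$ and is injective on $\C_+$;
\item[(L2)] for some $r,\delta>0$ it continues holomorphically and without zeros to the sector $\{|\zeta|>r,\ |\arg\zeta|<\pi+\delta\}$, and there $\zeta\psi'(\zeta)/\psi(\zeta)\to s$ uniformly as $|\zeta|\to\infty$.
\end{itemize}
\end{definition}

By (L2), $|\psi(\zeta)|=|\zeta|^{s+o(1)}$ in this sector. The class contains arbitrary mixtures of orders, with or without tempering.

\begin{proposition}[mixtures are laws]\label{prop:mix}
Let $\mu\ne0$ be a finite positive measure on $(0,1]\times[0,\kappa_0]$, let $c_0\in\R$, and assume that
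\[
\psi(\lambda)=c_0+\int(\lambda+\kappa)^\gamma\diff\mu(\gamma,\kappa)
\]
is positive on $(0,\infty)$. Then $\psi$ is a law, and its order $s$ is the $\mu$--essential supremum of $\gamma$.
\end{proposition}
\begin{proof}
Either $\psi$ is affine and increasing, or $\Im\psi'<0$ in $\C_+$. Integrating $\psi'$ along segments gives (L1). For $|\zeta|>2\kappa_0$ we continue $\psi$ by writing $(\zeta+\kappa)^\gamma=\zeta^\gamma(1+\kappa/\zeta)^\gamma$. Set $m=\int|\zeta|^\gamma\diff\mu$. As $|\zeta|\to\infty$, we have $m\to\infty$ and the probability measures $m^{-1}|\zeta|^\gamma\mu$ concentrate at $\gamma=s$. Hence $\psi/m=e^{is\arg\zeta}+o(1)$ and $\zeta\psi'/m=se^{is\arg\zeta}+o(1)$, uniformly for $|\arg\zeta|\le2\pi$. This gives (L2).
\end{proof}

\subsection{Signals}
\begin{definition}[configuration]
A configuration consists of a medium, a law, and a real $f\in L^2(\Omega)$ that vanishes in a neighborhood of $0$.
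\end{definition}

Set $c_\lambda=\sum_{\lambda_k=\lambda}(f,\varphi_k)\varphi_k(0)$ and $\Sigma=\{\lambda:c_\lambda\ne0\}$. The signal of \eqref{eq:state} and the \emph{classical signal} $p(\tau)=(e^{-\tau L}f)(0)$ are
\begin{equation}\label{eq:series}
h(t)=\sum_{\lambda\in\Sigma}c_\lambda e^{-t\psi(\lambda)},\qquad
p(\tau)=\sum_{\lambda\in\Sigma}c_\lambda e^{-\tau\lambda}.
\end{equation}
Estimate \eqref{eq:upper} gives $\sum_{\lambda_k\le x}\varphi_k(0)^2\lesssim x^{n/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tempered}
\sum_{\lambda\in\Sigma}|c_\lambda|\lambda^{-J}<\infty\qquad\text{for every integer }J\ge n.
\end{equation}
Both series in \eqref{eq:series} thus converge absolutely and are holomorphic in the right half plane.

The signal is nonzero exactly when $\Sigma\neq\emptyset$. This holds whenever $0\le f\not\equiv0$, because $\lambda_1$ is simple and $\varphi_1$ has no zeros. For a nonzero signal we set $\ell=\min\Sigma$. Using \eqref{eq:upper} for $\tau\le1$ and \eqref{eq:series} for $\tau\ge1$, we obtain
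\begin{equation}\label{eq:flat}
|p(\tau)|\lesssim e^{-c/\tau-\ell\tau},\qquad\tau>0 .
\end{equation}

\section{The identification problem: uniqueness}\label{sec:unique}

In this section constants may depend on the configurations. The only facts about the medium that we use are \eqref{eq:tempered}, \eqref{eq:flat}, and that $p\ge0$ when $f\ge0$.

\subsection{Auxiliary results}
For a nonzero signal and $\Re\zeta<\ell$ define
\[
R(\zeta)=\int_0^\infty e^{\zeta\tau}p(\tau)\diff\tau,\qquad
P(\zeta)=\int_0^\infty e^{\zeta\tau}p(\tau)\frac{\diff\tau}{\tau},
\]
so that $P'=R$.

\begin{lemma}[resolvent]\label{lem:R}
We have
\begin{equation}\label{eq:decay}
|R(\zeta)|+|P(\zeta)|\lesssim e^{-c\sqrt{|\Re\zeta|}}\qquad\text{for }\Re\zeta\le0.
\end{equation}
Moreover, there is a polynomial $Q$ of degree less than $J$ such that
\begin{equation}\label{eq:ML}
R(\zeta)=Q(\zeta)+\sum_{\lambda\in\Sigma}\frac{c_\lambda\zeta^J}{\lambda^J(\lambda-\zeta)}.
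\end{equation}
In particular, $R$ is meromorphic in $\C$ with simple poles at $\Sigma$, the function $P$ extends holomorphically to $\C\setminus[\ell,\infty)$, and
\begin{equation}\label{eq:poly}
|R(\zeta)|\lesssim(1+|\zeta|)^J\big(1+\operatorname{dist}(\zeta,\Sigma)^{-1}\big).
\end{equation}
\end{lemma}
\begin{proof}
Estimate \eqref{eq:decay} follows from \eqref{eq:flat} and the inequality $x\tau+c/(2\tau)\ge\sqrt{2cx}$. By \eqref{eq:tempered} and Fubini's theorem, $R^{(J)}(\zeta)=J!\sum c_\lambda(\lambda-\zeta)^{-J-1}$ for $\Re\zeta<0$. The series in \eqref{eq:ML} has the same $J$th derivative. The remaining assertions follow from \eqref{eq:ML}.
\end{proof}

We need the following classical consequence of the Phragm\'en--Lindel\"of principle.

\begin{lemma}[superexponential decay]\label{lem:PL}
Let $F$ be holomorphic and polynomially bounded on $\{\Re w\ge w_0\}$, where $w_0>0$. If $|w|^{-1}\log|F(w)|\to-\infty$ along a ray $\arg w=\text{const}\in(-\pi/2,\pi/2)$, then $F\equiv0$.
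\end{lemma}
\begin{proof}
After dividing by $Cw^m$ we may assume that $|F|\le1$. For $M>0$, the function $F(w)e^{M(w-w_0)}$ is of exponential type and is bounded on the ray and on the line $\Re w=w_0$. The ray cuts the half plane into two sectors of opening less than $\pi$, so the function is bounded in both. It is then bounded by its supremum on the line, which is at most $1$. Let $M\to\infty$.
\end{proof}

\begin{lemma}[change of spectral variable]\label{lem:phi}
Let $\psi_1,\psi_2$ be laws with orders $s_1\le s_2$, and set $\theta=s_1/s_2$. There are $r>0$ and $\vartheta\in(\pi,3\pi/2)$ such that $\phi=\psi_2^{-1}\circ\psi_1$ continues holomorphically from $(r,\infty)$ to
\[
\mathcal S=\{|\zeta|>r,\ |\arg\zeta|<\vartheta\}.
\]
Uniformly in $\mathcal S$, as $|\zeta|\to\infty$,
\begin{equation}\label{eq:phi}
\frac{\zeta\phi'(\zeta)}{\phi(\zeta)}\to\theta,\qquad|\phi(\zeta)|=|\zeta|^{\theta+o(1)},\qquad\arg\phi(\zeta)=(\theta+o(1))\arg\zeta .
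\end{equation}
\end{lemma}
\begin{proof}
Take a common $\delta<\pi/2$ in (L2). The functions $\Psi_i(z)=\log\psi_i(e^z)$ are holomorphic in a half strip $\{\Re z>x_0,\ |\Im z|<\pi+\delta\}$, are real on the real axis, and satisfy $\Psi_i'\to s_i$ uniformly. For large $x_0$ we have $\Re\Psi_2'>0$, so $\Psi_2$ is injective.

As $x\to\infty$, $\Psi_2(x+z)-\Psi_2(x)\to s_2z$ uniformly for $|z|\le\pi+3\delta/4$. By Rouch\'e's theorem, the range of $\Psi_2$ contains every $w$ with large real part and $|\Im w|<s_2(\pi+\delta/2)$. It therefore contains $\Psi_1(z)$ when $\Re z$ is large and $|\Im z|<\vartheta:=\pi+\delta/4$. On this set $\Phi=\Psi_2^{-1}\circ\Psi_1$ is holomorphic, it is real on the real axis, and $\Phi'\to\theta$ uniformly. Put $\phi(\zeta)=\exp\Phi(\log\zeta)$. Integrating $\Phi'$ horizontally and vertically gives \eqref{eq:phi}.
\end{proof}

\subsection{Uniqueness of the order and of the law}
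Consider two configurations, indexed by $i=1,2$ and possibly of different dimensions, and take $J$ to be the larger dimension. Suppose that their signals are nonzero and agree on an open interval. By analyticity they agree for all $t>0$, so the two Dirichlet series have the same exponents and coefficients. Therefore $\phi=\psi_2^{-1}\circ\psi_1$ is real analytic, with $\phi'>0$, on an open interval $\mathcal I\supset[\ell_1,\infty)$, and
\begin{equation}\label{eq:match}
\phi(\Sigma_1)=\Sigma_2,\qquad\phi(\ell_1)=\ell_2,\qquad c^{(2)}_{\phi(\lambda)}=c^{(1)}_\lambda\quad\text{for }\lambda\in\Sigma_1.
\end{equation}

\begin{theorem}[uniqueness of the order]\label{thm:order}
If two configurations have the same nonzero signal on an open time interval, then their laws have the same order.
\end{theorem}
\begin{proof}
Suppose that $\theta=s_1/s_2<1$. We show that $p_2$ vanishes at $\tau=0$ faster than a nonzero classical signal can.

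Fix $\theta'\in(\max\{\theta,1/2\},1)$ and $\vartheta_0\in(\pi/2,\pi/(2\theta'))$. By \eqref{eq:phi} there is a large $r_0\notin\Sigma_1$ such that, on the closure of $D=\{|\zeta|>r_0,\ |\arg\zeta|<\vartheta_0\}$,
\[
|\zeta|^{\theta/2}\le|\phi(\zeta)|\le|\zeta|^{\theta'},\qquad|\arg\phi(\zeta)|\le\theta'\vartheta_0<\pi/2.
\]
For $\tau>0$, the function $e^{-\tau\phi}$ is thus bounded by $1$ in $\overline D$ and decays there faster than any power. Since $\partial D$ is at positive distance from $\Sigma_1$, we may integrate \eqref{eq:ML} term by term. The residue theorem and \eqref{eq:match} give
\[
p_2(\tau)=\sum_{\lambda\in\Sigma_1,\ \lambda<r_0}c^{(1)}_\lambda e^{-\tau\phi(\lambda)}-\frac1{2\pi i}\int_{\partial D}e^{-\tau\phi(\zeta)}R_1(\zeta)\diff\zeta .
\]
The two rays of $\partial D$ lie in the left half plane, where \eqref{eq:decay} applies. Differentiating $m\geq1$ times we find, uniformly in $\tau>0$,
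\[
|p_2^{(m)}(\tau)|\le C^{m+1}+C\int_0^\infty x^{\theta'm}e^{-c\sqrt x}\diff x\le C^{m+1}m^{2\theta'm}.
\]
Hence $p_2\in C^\infty[0,\infty)$, and by \eqref{eq:flat} all its derivatives vanish at $0$. Taylor's theorem yields $|p_2(\tau)|\le C(C\tau m^{2\theta'-1})^m$. For small $\tau$ we choose $m=\lfloor(eC\tau)^{-1/(2\theta'-1)}\rfloor$ and obtain
\[
|p_2(\tau)|\lesssim\exp\big(-c\tau^{-1/(2\theta'-1)}\big),\qquad\text{where }\frac1{2\theta'-1}>1.
\]

By \eqref{eq:tempered}, $|p_2(\tau)|\lesssim(\Re\tau)^{-J}$ for $\Re\tau>0$. Thus $|p_2(1/w)|\lesssim|w|^{2J}$ for $\Re w\ge1$. Lemma~\ref{lem:PL}, applied to $p_2(1/w)$, gives $p_2\equiv0$. This contradicts $\Sigma_2\ne\emptyset$.
\end{proof}

\begin{theorem}[uniqueness of the law]\label{thm:law}
Let two configurations with $f_1,f_2\ge0$ have the same nonzero signal on an open time interval. Then there are $\alpha>0$ and $\beta\in\R$ such that
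\[
\psi_1(\lambda)=\psi_2(\alpha\lambda+\beta)\qquad\text{whenever }\lambda>0\text{ and }\alpha\lambda+\beta>0 .
\]
In addition, the classical signals satisfy $p_2(\tau)=e^{-\beta\tau}p_1(\alpha\tau)$.
\end{theorem}
\begin{proof}
In view of \eqref{eq:match}, it suffices to prove that $\phi$ is affine. By Theorem~\ref{thm:order}, Lemma~\ref{lem:phi} applies with $\theta=1$. We enlarge $r$ so that $r>\ell_1$ and
\begin{equation}\label{eq:args}
\tfrac12|\arg\zeta|\le|\arg\phi(\zeta)|\le\tfrac{3\pi}2\qquad\text{in }\mathcal S.
\end{equation}

\emph{Step 1: $\phi$ carries one resolvent into the other.} Consider on $\mathcal S$ the function
\[
F(\zeta)=R_1(\zeta)-R_2(\phi(\zeta))\phi'(\zeta).
\]
By \eqref{eq:args} and \eqref{eq:match}, each term has poles only at points $\lambda\in\Sigma_1$. They are simple, and both residues equal $-c^{(1)}_\lambda$. Hence $F$ is holomorphic.

From \eqref{eq:poly}, \eqref{eq:phi} and \eqref{eq:args} we get $|F(\zeta)|\lesssim|\zeta|^m/|\arg\zeta|$ for some $m$. The function $|F(e^z)|^{1/2}$ is subharmonic and $|\Im z|^{-1/2}$ is locally integrable. The mean value inequality on unit discs with centers in $|\Im z|\le1$ therefore improves this bound to $|F(\zeta)|\lesssim|\zeta|^m$ for $|\zeta|>3r$.

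On the ray $\arg\zeta=\pi$ we have $\arg\phi(\zeta)\to\pi$. By \eqref{eq:decay} and \eqref{eq:phi},
\[
|F(\zeta)|\le\exp\big(-|\zeta|^{1/2-o(1)}\big)\qquad\text{on this ray}.
\]
Substitute $\zeta=w^{2\vartheta/\pi}$. The ray becomes $\arg w=\pi^2/(2\vartheta)<\pi/2$, and $|\zeta|^{1/2}=|w|^{\vartheta/\pi}$ with $\vartheta/\pi>1$. Lemma~\ref{lem:PL} gives $F\equiv0$.

Let $U$ be the union of $\mathcal S\cap\{\arg\zeta>0\}$ with small upper half discs centered at the points of $\mathcal I$. The set $U$ is connected and, for $\zeta\in U$, neither $\zeta$ nor $\phi(\zeta)$ lies on $[0,\infty)$. Thus $P_1-P_2\circ\phi$ is holomorphic in $U$. Its derivative vanishes in $U\cap\mathcal S$, so it is constant. By \eqref{eq:decay} it tends to zero along $\arg\zeta=\pi$, so the constant is zero. By continuity,
\begin{equation}\label{eq:P}
P_1=P_2\circ\phi\qquad\text{on }\mathcal I\cap(-\infty,\ell_1).
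\end{equation}

\emph{Step 2: $\phi$ extends to the real line.} Since $p_i\ge0$ and $p_i\not\equiv0$, we have $P_i'=R_i>0$ on $(-\infty,\ell_i)$. Moreover, $P_i\to0$ at $-\infty$, and $P_i\to+\infty$ at $\ell_i$ because $R_i$ has a pole there. So $P_i$ is a real analytic diffeomorphism of $(-\infty,\ell_i)$ onto $(0,\infty)$. By \eqref{eq:P}, the map $P_2^{-1}\circ P_1$ extends $\phi$ to an increasing real analytic diffeomorphism of $\R$.

Let $\mathcal W$ be a union of small upper half discs, one centered at each real point, on which $\phi$ is holomorphic with values in $\C_+$. The set $\mathcal W$ is connected. By (L1) and the identity theorem,
\begin{equation}\label{eq:collar}
\psi_1=\psi_2\circ\phi\qquad\text{in }\mathcal W.
\end{equation}

\emph{Step 3: $\phi$ is affine.} By (L1), $\psi_i$ maps $\C_+$ conformally onto a domain $G_i$. By \eqref{eq:collar}, $G_1\cap G_2\ne\emptyset$.

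Let $w\in\partial G_1$, and write $w=\lim\psi_1(\zeta_k)$ with $\zeta_k\in\C_+$. The sequence $\zeta_k$ is bounded, because $\psi_1\to\infty$ at infinity. We may assume that it converges, and the limit is real since $w\notin G_1$. By \eqref{eq:collar}, $w=\lim\psi_2(\phi(\zeta_k))$, where $\phi(\zeta_k)\in\C_+$ also tends to a real point. As $\psi_2^{-1}:G_2\to\C_+$ is continuous, $w\notin G_2$.

The connected set $G_2$ thus meets $G_1$ and avoids $\partial G_1$, so $G_2\subset G_1$. The same argument with $\phi^{-1}$ gives $G_1\subset G_2$. Consequently $\psi_2^{-1}\circ\psi_1$ is a conformal automorphism of $\C_+$, that is, a real M\"obius map. It agrees with $\phi$ in $\mathcal W$, so it has no pole on $\R$ and is affine.
\end{proof}

\section{Stability of the order}\label{sec:stab}

We now take $\psi(\lambda)=\lambda^s$. We fix $n$, $\Lambda\ge1$ and $a\in(0,1)$, and work with the following class.

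\begin{assumption}[a priori bounds]\label{ass:K}
The order satisfies $s\in[a,1]$. The medium satisfies \eqref{eq:ell} and $B_4\subset\Omega$. The datum satisfies
\[
0\le f\le1,\qquad f=0\ \text{in }B_1,\qquad\int_{B_3}f\ge|B_3|/\Lambda .
\]
\end{assumption}

Constants in section~\ref{sub:upper} depend only on $n$, $\Lambda$ and $a$. By \eqref{eq:upper} and \eqref{eq:lower},
\begin{equation}\label{eq:p2}
0\le p(\tau)\le Ce^{-c/\tau}\quad\text{for }\tau>0,\qquad p(\tau)\ge c\quad\text{for }\tau\in[1,2].
\end{equation}

\subsection{The stability estimate}\label{sub:upper}
We use subordination; see \cite{Sato}. For $\sigma\in(0,1]$, let $S_\sigma$ be the positive random variable with $\E e^{-\lambda S_\sigma}=e^{-\lambda^\sigma}$. Its moments are
\begin{equation}\label{eq:moments}
\E S_\sigma^{\sigma z}=\frac{\Gamma(1-z)}{\Gamma(1-\sigma z)},\qquad\Re z<1 .
\end{equation}
By \eqref{eq:series}, $h(t)=\E p(t^{1/s}S_s)$. The first lemma replaces the heavy tailed time $S_\sigma$ by one with light tails, at a bounded cost in the data.

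\begin{lemma}[filter]\label{lem:filter}
Let $\sigma\in(0,1]$ and $Y=(Z^{1-\sigma}U_1U_2)^{1/\sigma}$, where $Z$ is standard exponential, $U_1,U_2$ are uniform on $(0,1)$, and the three are independent. There is $w\in L^1(\R)$, with norm bounded by an absolute constant, such that
\[
\int_\R w(v)\,\E q(e^{v/\sigma}S_\sigma)\diff v=\E q(Y)
\]
for every bounded Borel function $q$.
\end{lemma}
\begin{proof}
The identity says that the convolution of $w$ with the distribution of $\sigma\log S_\sigma$ is the distribution of $\sigma\log Y$. By \eqref{eq:moments}, it holds if $\int w(v)e^{iyv}\diff v$ equals
\[
\hat w(y)=\frac{\Gamma(1+i(1-\sigma)y)\,\Gamma(1-i\sigma y)}{(1+iy)^2\,\Gamma(1-iy)} .
\]
Now $|\Gamma(1+iy)|$ is comparable to $(1+|y|)^{1/2}e^{-\pi|y|/2}$, and $|(\Gamma'/\Gamma)(1+iy)|\lesssim\log(2+|y|)$. The exponential factors cancel, which leaves
\[
|\hat w(y)|+|\hat w'(y)|\lesssim(1+|y|)^{-3/2}\log(2+|y|)
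\]
uniformly in $\sigma$. We conclude with the inequality $\|w\|_{L^1}\lesssim\|\hat w\|_{H^1}$.
\end{proof}

The second lemma says that a true fractional power reaches the sensor at once.

\begin{lemma}[early arrival]\label{lem:jump}
Let $p$ satisfy \eqref{eq:p2}. For $\theta\in[a,1)$ and $0<\tau\le1/8$,
\[
\E p(\tau^{1/\theta}S_\theta)\ge c(1-\theta)\tau .
\]
\end{lemma}
\begin{proof}
The variable $\tau^{1/\theta}S_\theta$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity
\[
\tau\,\frac{\theta(1-\theta)}{\Gamma(2-\theta)}\,x^{-1-\theta}\diff x,\qquad\text{where }\tfrac12\le\Gamma(2-\theta)\le1 .
\]
The intensity of $[1,\infty)$ is at most $1$, and that of $[1,3/2]$ is at least $c(1-\theta)\tau$. So, with probability at least $c(1-\theta)\tau$, there is exactly one point in $[1,\infty)$ and it lies in $[1,3/2]$. The sum of the points in $(0,1)$ is independent of this event and has mean at most $2\tau\le1/4$. It is therefore at most $1/2$ with probability at least $1/2$. When both events occur the total lies in $[1,2]$, where $p\ge c$.
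\end{proof}

\begin{theorem}[stability]\label{thm:stab}
Let two configurations satisfy Assumption~\ref{ass:K}. If $\sup_{t>0}|h_1(t)-h_2(t)|\le\eps$ with $0<\eps\le1/2$, then
\[
|s_1-s_2|\le C\eps|\log\eps|^{1/\max\{s_1,s_2\}},
\]
where $C$ depends only on $n$, $\Lambda$ and $a$.
\end{theorem}
\begin{proof}
Let $\sigma=s_2>s_1$ and $\theta=s_1/s_2\in[a,1)$. Set
\[
q_1(\tau)=\E p_1(\tau^{1/\theta}S_\theta)=\sum_{\lambda\in\Sigma_1}c^{(1)}_\lambda e^{-\tau\lambda^\theta},\qquad q_2=p_2 .
\]
Both functions are bounded and nonnegative, and $h_i(t)=\E q_i(t^{1/\sigma}S_\sigma)$. For $K\ge8$, Lemma~\ref{lem:filter} gives $\int w(v)h_i(e^v/K)\diff v=\E q_i(K^{-1/\sigma}Y)$. Hence
\[
\E q_1(K^{-1/\sigma}Y)\le\E p_2(K^{-1/\sigma}Y)+C\eps .
\]
If $Z\le K$, then $K^{-1/\sigma}Y\le1/K$, and the event $Z>K$ has probability $e^{-K}$. By \eqref{eq:p2}, the expectation on the right is at most $Ce^{-cK}$.

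If $Z,U_1,U_2\in[1/2,1]$, then $8^{-1/a}\le Y\le1$. By Lemma~\ref{lem:jump}, the left hand side is at least $c(1-\theta)K^{-1/\sigma}$. We arrive at
\[
s_2-s_1\le1-\theta\lesssim K^{1/\sigma}(\eps+e^{-cK}),
\]
and choose $K=\max\{8,|\log\eps|/c\}$.
\end{proof}

\begin{remark}[finite observation time]
If the diameters of the domains are bounded as well, then $\lambda_1\ge c$, and \eqref{eq:series} gives $|h_i(t)|\le Ce^{-ct}$ for $t\ge1$. It then suffices that the signals be $\eps$--close for $t\le C|\log\eps|$, where $C$ also depends on the diameter bound.
\end{remark}

\subsection{Sharpness}
The logarithmic factor is needed, with exactly this exponent. We argue by duality, in the spirit of the quantitative Runge approximation of \cite{RS}. Constants may now also depend on $s$.

\begin{theorem}[sharpness]\label{thm:sharp}
Let $\Lambda\ge6$ and $s\in(a,1]$. For every sufficiently small $\eps>0$ there are two configurations satisfying Assumption~\ref{ass:K} such that
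\[
\sup_{t>0}|h_1(t)-h_2(t)|\le\eps,\qquad s_2=s,\qquad s_2-s_1\ge c\,\eps|\log\eps|^{1/s}.
\]
In both, $L$ is the Dirichlet Laplacian on the same ball, whose radius depends on $\eps$.
\end{theorem}
\begin{proof}
Let $\eta>0$ be small, $s'=s-\eta$ and $K=\frac2\pi\log\frac1\eta$. We construct configurations of orders $s'$ and $s$ whose signals differ by at most $C\eta K^{-1/s}$. The theorem follows on taking $\eta=c\eps|\log\eps|^{1/s}$.

\emph{Step 1: radial data in $\R^n$.} Let $X_\sigma$ be $\sqrt{2S_\sigma}$ times an independent standard Gaussian vector, and set $\xi_\sigma=2\sigma\log|X_\sigma|$. For $(-\Delta)^\sigma$ in $\R^n$, the datum $f(x)=F(2\sigma\log|x|)$ produces the signal $h(e^v)=\E F(v+\xi_\sigma)$. By \eqref{eq:moments}, for $|\Re z|<1/2$,
\[
\E e^{z\xi_\sigma}=\Gamma(1-z)G(\sigma z),\qquad G(u)=\frac{4^u\,\Gamma(n/2+u)}{\Gamma(n/2)\Gamma(1-u)} .
\]
Fix a smooth nondecreasing $F_0$ that equals $0$ on $(-\infty,0]$ and $1/2$ on $[a,\infty)$. Define
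\[
b(z)=\frac{G(s'z)-G(sz)}{z\,G(sz)}\int_\R F_0'(\rho)e^{-z\rho}\diff\rho,\qquad
\Theta(\rho)=\frac1{2\pi}\int_\R b(iy)e^{iy\rho}\diff y .
\]
By Stirling's formula, $G$, $G'$ and $(u-1)/G(u)$ are holomorphic and polynomially bounded for $0\le\Re u\le3/2$. Hence $(z-1/s)b(z)$ is holomorphic in the strip $0\le\Re z\le3/(2s)$, and there
\begin{equation}\label{eq:b}
|(z-1/s)b(z)|\le C_m\eta(1+|z|)^{-m}\qquad\text{for every }m.
\end{equation}
In particular, $\Theta$ is a real function in $C_0(\R)$ with $|\Theta|\le C\eta$. Moreover,
\begin{equation}\label{eq:Theta}
\E F_0(v+\xi_{s'})-\E F_0(v+\xi_s)=\E\Theta(v+\xi_s).
\end{equation}
Indeed, the two sides have the same derivative by Fourier inversion, and both vanish at $v=-\infty$.

\emph{Step 2: moving $\Theta$ away from the sensor.} We claim that there is $F_1\in C_c(3,\infty)$ with $|F_1|\le1/2$ and
\begin{equation}\label{eq:runge}
\sup_v|\E\Theta(v+\xi_s)-\E F_1(v+\xi_s)|\le C\eta K^{-1/s}.
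\end{equation}
By the Hahn--Banach theorem in $C_0(\R)$, the infimum of the left hand side over all such $F_1$ equals
\begin{equation}\label{eq:dual}
\sup_\nu\Big(\int\Theta\diff\nu-\tfrac12|\nu|((3,\infty))\Big).
\end{equation}
Here $\nu$ runs over the convolutions of the distribution of $\xi_s$ with real measures of total variation at most $1$. Since $|\Theta|\le C\eta$, we need only consider those $\nu$ with $|\nu|((3,\infty))\le C\eta$.

For such $\nu$, set $W(z)=\int_{(-\infty,3]}e^{z(\rho-3)}\diff\nu(\rho)$. This function is holomorphic for $\Re z>0$, and is continuous and bounded for $\Re z\ge0$. By Stirling's formula and $\eta=e^{-\pi K/2}$,
\[
|W(iy)|\le|\Gamma(1-iy)G(isy)|+C\eta\lesssim|1+iy|^ne^{-\frac\pi2\min\{|y|,K\}} .
\]
Let $x=\Re z>0$ and $\varrho=1+|z|$. The Poisson integral of $\frac\pi2\min\{|y|,K\}$ at $z$ is
\[
\frac x2\int_\R\frac{\min\{|y|,K\}}{|z-iy|^2}\diff y\ge x\int_0^K\frac{y\diff y}{(y+\varrho)^2}\ge x\Big(\log\frac K\varrho-1\Big).
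\]
The Poisson inequality for the logarithm of the modulus of the bounded function $W(z)(1+z)^{-n}$ now gives
\begin{equation}\label{eq:W}
|W(z)|\lesssim(1+|z|)^{n+x}K^{-x},\qquad0\le x\le3/(2s).
\end{equation}
By Fubini's theorem,
\[
\int_{(-\infty,3]}\Theta\diff\nu=\frac1{2\pi i}\int_{i\R}b(z)e^{3z}W(z)\diff z .
\]
We move the contour to $\Re z=3/(2s)$. By \eqref{eq:b} and \eqref{eq:W}, the residue at $z=1/s$ is $O(\eta K^{-1/s})$ and the new integral is $O(\eta K^{-3/(2s)})$. The integral of $\Theta$ over $(3,\infty)$ is $O(\eta^2)$. Thus \eqref{eq:dual} is $O(\eta K^{-1/s})$, which proves the claim.

\emph{Step 3: bounded domains.} By \eqref{eq:Theta} and \eqref{eq:runge}, the profile $F_0$ with order $s'$ and the profile $F_0+F_1$ with order $s$ give signals that differ by $O(\eta K^{-1/s})$. The corresponding data take values in $[0,1]$, vanish in $B_1$, and equal $1/2$ in $B_3\setminus B_2$. Their integrals over $B_3$ are thus at least $|B_3|/6$.

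Let $\chi$ be equal to $1$ on $(-\infty,1]$, to $0$ on $[2,\infty)$, and linear in between. Multiply both profiles by $\chi(\cdot/M)$, where $M\ge3$. Each signal is then multiplied by $\chi(v/M)$, up to an error of at most $\E|\xi_\sigma|/M$. For large $M$ the estimate persists, and the data have compact support.

Finally, replace $\R^n$ by a ball. As its radius grows, the classical signals increase to those of $\R^n$. All these functions are continuous and vanish at $\tau=0$ and $\tau=\infty$, so the convergence is uniform by Dini's theorem. Since $h(t)=\E p(t^{1/\sigma}S_\sigma)$, the signals converge uniformly too. A sufficiently large ball completes the construction.
\end{proof}

\section{A numerical scheme for the stationary problem}\label{sec:alg}

We return to the equation $L^su=q$ of \cite{AOS}, with solution operator $T=L^{-s}$. The domain $\Omega$ is fixed and, after a dilation, contains $B_4$. The coefficients are unknown and satisfy \eqref{eq:ell}. Constants depend only on $\Omega$, $\Lambda$ and $a\in(0,1)$. We fix $M=M(\Omega,\Lambda)\ge1$ with $\lambda_1\ge1/M$, so that $0\le T\le M$.

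\subsection{A test for locality}
Let $f$ and $g$ be the indicator functions of $B_3\setminus B_2$ and $B_1$. The wave equation for $L$ has speed at most $\sqrt\Lambda$ (see \cite{Si}), so
\begin{equation}\label{eq:fps}
(\cos(x\sqrt L)f,g)=0\qquad\text{for }|x|\le d:=\Lambda^{-1/2}.
\end{equation}
Define
\[
\omega(u)=\prod_{m\ge1}\frac{\sin(u/m^2)}{u/m^2}.
\]
This is the Fourier transform of an even probability measure on $[-2,2]$. For $|\Im u|\le1$, the $m$th factor is bounded by $e^{1/m^2}\min\{1,m^2/|u|\}$. Hence
\begin{equation}\label{eq:omega}
|\omega(u)|\lesssim e^{-c\sqrt{|u|}}\qquad\text{for }|\Im u|\le1 .
\end{equation}
The sign of the following quantity tells, in every medium, on which side of $1$ an exponent lies.

\begin{lemma}[sign property]\label{lem:sign}
There is $r>0$, depending only on $\Omega$, $\Lambda$ and $a$, such that $\mathcal J(\theta)=(\omega(rL^{\theta/2})f,g)$ satisfies
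\[
\mathcal J(1)=0,\qquad\frac{\mathcal J(\theta)}{1-\theta}\ge c\quad\text{for }\theta\in[a,3/2]\setminus\{1\}.
\]
\end{lemma}
\begin{proof}
We use the functional calculus of \cite{CGT}. Set $k_0=M^{-1/2}/4$. For smooth $H$ on $(0,\infty)$ and an integer $m\ge0$, define
\[
[H]_m=\max_{j\le m+2}\ \sup_{k\ge k_0}k^{-m}|(k\partial_k)^jH(k)| .
\]
With a smooth dyadic partition of unity, write $H=\sum_lH_l$, where $H_l$ is supported in $[2^{l-1},2^{l+1}]$. Only the indices with $2^{l-1}\ge k_0$ can meet the spectrum of $\sqrt L$. For these, $m+2$ integrations by parts bound the cosine transform of $H_l$ by $C_m[H]_m2^{-l}|x|^{-m-2}$. By \eqref{eq:fps}, only $|x|\ge d$ contributes to $(H_l(\sqrt L)f,g)$. Thus
\begin{equation}\label{eq:B}
\mathcal B[H]:=\sum_l(H_l(\sqrt L)f,g)\qquad\text{satisfies}\qquad|\mathcal B[H]|\le C_m[H]_m .
\end{equation}
If $H$ is bounded on $[k_0,\infty)$, then $\mathcal B[H]=(H(\sqrt L)f,g)$. In particular, $\mathcal B[1]=0$.

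Let $p(\tau)=(e^{-\tau L}f,g)$. It satisfies \eqref{eq:p2} and decays exponentially at infinity. For $\Re\theta<0$,
\begin{equation}\label{eq:zeta}
\mathcal B[k^{2\theta}]=(L^\theta f,g)=-\frac{\theta(1-\theta)}{\Gamma(2-\theta)}\int_0^\infty p(\tau)\tau^{-1-\theta}\diff\tau ;
\end{equation}
compare \cite[Lemma 2.2]{LL}. The first and last expressions are entire in $\theta$, so they agree for all $\theta$.

Write $\omega(u)=1-\omega_2u^2+u^4\omega_4(u)$, where $\omega_2>0$. By \eqref{eq:omega}, every $(u\partial_u)^j\omega_4$ is bounded on $\R$. We have
\[
\mathcal J(\theta)=-\omega_2r^2\mathcal B[k^{2\theta}]+r^4\mathcal E(\theta),\qquad\mathcal E(\theta)=\mathcal B[k^{4\theta}\omega_4(rk^\theta)].
\]
If $2r\le d$, then $\mathcal J(1)=0$ by \eqref{eq:fps}. Since $\mathcal B[k^2]=0$ by \eqref{eq:zeta}, also $\mathcal E(1)=0$. Moreover, $[\partial_\theta(k^{4\theta}\omega_4(rk^\theta))]_7\le C$ uniformly in $r>0$ and $\theta\in[a,3/2]$, so \eqref{eq:B} gives $|\mathcal E(\theta)|\le C|1-\theta|$. By \eqref{eq:zeta} and \eqref{eq:p2}, $\mathcal J(\theta)/(1-\theta)\ge cr^2-Cr^4$. We fix $r$ small.
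\end{proof}

\begin{theorem}[Lipschitz stability on the full range]\label{thm:lip}
For any two media on $\Omega$ that satisfy \eqref{eq:ell}, and all $s_1,s_2\in(0,1]$,
\[
|s_1-s_2|\le C\,\|L_1^{-s_1}-L_2^{-s_2}\|,
\]
where $C$ depends only on $\Omega$ and $\Lambda$.
\end{theorem}
\begin{proof}
Let $\sigma=s_2>s_1$, $\theta=s_1/s_2$, $T_i=L_i^{-s_i}$ and $\eps=\|T_1-T_2\|$.

Assume first that $\theta\ge1/2$, and take $r$ from Lemma~\ref{lem:sign} with $a=1/2$. Set $\Phi(x)=\omega(rx^{-1/(2\sigma)})$ for $x>0$, and $\Phi(x)=0$ otherwise. Then
\[
c(1-\theta)\le\mathcal J_1(\theta)-\mathcal J_2(1)=\big((\Phi(T_1)-\Phi(T_2))f,g\big).
\]
The substitution $u=rx^{-1/(2\sigma)}$ shows that $\|\Phi'\|_{L^2}^2\lesssim\sigma^{-1}$ and $\|\Phi''\|_{L^2}^2\lesssim\sigma^{-3}$. Hence
\[
\|\widehat{\Phi'}\|_{L^1}\lesssim\|\Phi'\|_{L^2}^{1/2}\|\Phi''\|_{L^2}^{1/2}\lesssim\sigma^{-1}.
\]
Since $\|e^{iyT_1}-e^{iyT_2}\|\le|y|\eps$, Fourier inversion gives $\|\Phi(T_1)-\Phi(T_2)\|\lesssim\eps/\sigma$. Therefore $s_2-s_1=\sigma(1-\theta)\lesssim\eps$.

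Now let $\theta<1/2$. By the min--max principle, the $k$th eigenvalue of either operator lies in $[\mu_k/C_0,C_0\mu_k]$, where $\mu_k$ is that of the Dirichlet Laplacian and $C_0=C_0(\Omega,\Lambda)\ge2$. Fix the first $k$ with $\mu_k\ge C_0^5$. The $k$th eigenvalues of $T_1$ and $T_2$ differ by at most $\eps$, so
\[
\eps\ge\mu_k^{-3\sigma/5}-\mu_k^{-4\sigma/5}\ge c\sigma\ge c(s_2-s_1).\qedhere
\]
\end{proof}

\subsection{The algorithm}
Let $s\in[a,1]$. In an \emph{experiment} we choose a source $q\in L^2(\Omega)$ and receive $\tilde u$ with
\begin{equation}\label{eq:noise}
\|\tilde u-Tq\|\le\eps\|q\| .
\end{equation}
The errors are otherwise arbitrary. For a trial order $\sigma\in[a,1]$, set
\[
j(\sigma)=(\omega(rT^{-1/(2\sigma)})f,g)=\mathcal J(s/\sigma).
\]
By Lemma~\ref{lem:sign}, $j(s)=0$ and there is $c_*>0$ such that
\begin{equation}\label{eq:j}
\frac{j(\sigma)}{\sigma-s}\ge c_*\qquad\text{for }\sigma\ge2s/3,\ \sigma\neq s .
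\end{equation}

We evaluate $j$ through Chebyshev moments, as in the kernel polynomial method \cite{KPM}. Let $X=I-2T/M$, whose spectrum lies in $[-1,1]$. Define numbers $\gamma_k(\sigma)$, which do not depend on the medium, by
\[
F_\sigma(y):=\omega\Big(r\big(M\sin^2(y/2)\big)^{-1/(2\sigma)}\Big)=\sum_{k\ge0}\gamma_k(\sigma)\cos ky .
\]
If $\mathsf T_k$ denotes the Chebyshev polynomials of the first kind, then
\begin{equation}\label{eq:cheb}
j(\sigma)=\sum_{k\ge0}\gamma_k(\sigma)(\mathsf T_k(X)f,g).
\end{equation}
Algorithm~\ref{alg} keeps the two stages of the method of \cite{AOS}, root isolation and bisection, but it solves no differential equation.

\begin{algorithm}
\caption{Bisection in an unknown medium.}\label{alg}
\begin{algorithmic}[1]
\State $q_0=f$ \Comment{Experiments}
\For{$k=0,\dots,N-1$}
\State apply the source $q_k$, observe $\tilde u_k$, and set $v=q_k-2\tilde u_k/M$
\State $q_{k+1}=v$ if $k=0$, and $q_{k+1}=2v-q_{k-1}$ otherwise
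\EndFor
\State define $\tilde\jmath(\sigma)=\sum_{k\le N}\gamma_k(\sigma)(q_k,g)$
\State $s_r=1$, $s_l=\max\{a,3/4\}$ \Comment{Root isolation}
\While{$s_l>a$ and $\tilde\jmath(s_l)>0$}
\State $s_r=s_l$, then $s_l=\max\{a,3s_r/4\}$
\EndWhile
\For{$i=1,\dots,m$} \Comment{Bisection}
\State $\sigma=(s_l+s_r)/2$
\State $s_r=\sigma$ if $\tilde\jmath(\sigma)>0$, and $s_l=\sigma$ otherwise
\EndFor
\State \Return $\hat s=(s_l+s_r)/2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[consistency]\label{lem:cons}
If $8\eps N^2\le1$, then $|\tilde\jmath(\sigma)-j(\sigma)|\lesssim\eps+e^{-cN^{1/5}}$ for all $\sigma\in[a,1]$.
\end{lemma}
\begin{proof}
Let $0<y\le\pi$, and let $u(y)$ be the argument of $\omega$ in $F_\sigma(y)$. It is comparable to $y^{-1/\sigma}$. On the complex disc of radius $cy^{1+1/\sigma}$ about $y$, it is holomorphic and varies by at most $1$. Cauchy's estimate and \eqref{eq:omega} give, for $l\ge1$,
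\[
|F_\sigma^{(l)}(y)|\le C^{l+1}l!\,u(y)^{(1+\sigma)l}e^{-c\sqrt{u(y)}}\le C^{l+1}l^{5l}.
\]
All derivatives tend to zero as $y\downarrow0$, so $F_\sigma$ is smooth, even and $2\pi$--periodic. Thus $|\gamma_k(\sigma)|\le C^{l+1}l^{5l}k^{-l}$, and optimizing in $l$ gives $|\gamma_k(\sigma)|\lesssim e^{-ck^{1/5}}$.

The errors $e_k=q_k-\mathsf T_k(X)f$ satisfy $e_0=0$, $e_1=\xi_0$ and $e_{k+1}=2Xe_k-e_{k-1}+\xi_k$, where $\|\xi_k\|\le4\eps\|q_k\|$. Hence $e_k=\sum_{l<k}\mathsf U_{k-1-l}(X)\xi_l$, where $\mathsf U_k$ are the Chebyshev polynomials of the second kind. Since $\|\mathsf U_k(X)\|\le k+1$,
\[
\|e_k\|\le4\eps k^2\max_{l<k}\|q_l\| .
\]
By induction, $\|q_k\|\le2\|f\|$ and $\|e_k\|\le8\eps k^2\|f\|$ for $k\le N$. We conclude from \eqref{eq:cheb} that
\[
|\tilde\jmath(\sigma)-j(\sigma)|\lesssim\eps\sum_{k\le N}k^2|\gamma_k(\sigma)|+\sum_{k>N}|\gamma_k(\sigma)|\lesssim\eps+e^{-cN^{1/5}}.\qedhere
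\]
\end{proof}

\begin{theorem}[error estimate]\label{thm:alg}
Let $s\in[a,1]$, let the medium satisfy \eqref{eq:ell}, and let the experiments satisfy \eqref{eq:noise} with $8\eps N^2\le1$. Then the output of Algorithm~\ref{alg} satisfies
\[
|\hat s-s|\le2^{-m}+C\big(\eps+e^{-cN^{1/5}}\big),
\]
where $c$ and $C$ depend only on $\Omega$, $\Lambda$ and $a$. In particular, for small $\eps$, an error $O(\eps)$ is reached with $N=O(|\log\eps|^5)$ experiments.
\end{theorem}
\begin{proof}
Set $\delta=c_*^{-1}\sup_{[a,1]}|\tilde\jmath-j|$. By Lemma~\ref{lem:cons}, the estimate is trivial if $\delta>a/9$, so let $\delta\le a/9$. For $\sigma\ge2s/3$, \eqref{eq:j} shows that
\[
\tilde\jmath(\sigma)>0\ \Rightarrow\ \sigma\ge s-\delta,\qquad\tilde\jmath(\sigma)\le0\ \Rightarrow\ \sigma\le s+\delta .
\]
The inequality $s_r\ge s-\delta$ holds initially. As long as it holds, every tested point satisfies $\sigma\ge3s_r/4\ge2s/3$, so the first implication preserves it. Root isolation terminates, because $s_l$ decreases geometrically until it reaches $a$. From then on, either $s_l=a$ or $\tilde\jmath(s_l)\le0$, and in both cases $s_l\le s+\delta$. At the end $s_r-s_l\le2^{-m}$, so $|\hat s-s|\le2^{-m}+\delta$.
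\end{proof}

\begin{remark}[optimality of the rate]
For a fixed medium and $s,s'\in[a,1]$, the spectral theorem gives $\|L^{-s}-L^{-s'}\|\lesssim|s-s'|$. Two orders at distance $c\eps$ can therefore produce the same data in every experiment. Thus no method achieves an error $o(\eps)$, even with full knowledge of the medium. We do not claim that the number of experiments is optimal.
\end{remark}

\section{Examples}\label{sec:ex}

In the first two examples, two configurations with nonnegative data have the same nonzero signal. Their laws are admissible by Proposition~\ref{prop:mix}.

\subsection{Example 1}
Let $\psi_i(\lambda)=\int_{(0,1]}\lambda^\gamma\diff\mu_i(\gamma)$, with finite positive measures $\mu_i\neq0$. Both laws are positive and tend to $0$ at the origin, which forces $\beta=0$ in Theorem~\ref{thm:law}. Uniqueness of the Laplace transform, in the variable $\log\lambda$, then gives
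\[
\mathrm d\mu_1(\gamma)=\alpha^\gamma\diff\mu_2(\gamma).
\]
One sensor thus determines all the orders that are present, and their weights up to a single scale parameter. For instance, no classical diffusion can reproduce a signal of $L+L^{1/2}$, whatever the two media are.

\subsection{Example 2}
Let $\psi_i(\lambda)=(\lambda+\kappa_i)^{s_i}-\kappa_i^{s_i}$, with $s_i\in(0,1)$ and $\kappa_i\ge0$. The parameter $\kappa_i$ limits the range of the interactions. Theorem~\ref{thm:order} gives $s_1=s_2$. Letting $\lambda\to\infty$ in Theorem~\ref{thm:law} gives first $\alpha=1$ and then $\kappa_1=\kappa_2$. Both the order and the tempering are determined.

\subsection{Example 3}
The hypothesis that $f$ vanishes near the sensor cannot be dropped. Let $f=\varphi_1>0$ and $\psi(\lambda)=\lambda^s$, so that $u=e^{-t\lambda_1^s}\varphi_1$. Given any $s'\in(0,1]$, choose $\alpha$ with $(\alpha\lambda_1)^{s'}=\lambda_1^s$. The operator $\alpha L$ with order $s'$ then has the same solution in all of $\Omega\times(0,\infty)$. It also has the same stationary state $L^{-s}\varphi_1$. So one stationary observation, as used in \cite{AOS}, does not in general determine the order once the medium is unknown.

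\begin{thebibliography}{99}

\bibitem{AOS} H.~Antil, E.~Ot\'arola and A.~J.~Salgado, \emph{Optimization with respect to order in a fractional diffusion model: analysis, approximation and algorithmic aspects}, arXiv:1612.08982.

\bibitem{Ar} D.~G.~Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa, 22 (1968), pp.~607--694.

\bibitem{AY} R.~Ashurov and M.~Yamamoto, \emph{Stability in recovering the order of a time-fractional evolution equation}, arXiv:2609.30799.

\bibitem{CGT} J.~Cheeger, M.~Gromov and M.~Taylor, \emph{Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds}, J. Differential Geom., 17 (1982), pp.~15--53.

\bibitem{FGKU} A.~Feizmohammadi, T.~Ghosh, K.~Krupchyk and G.~Uhlmann, \emph{Fractional anisotropic Calder\'on problem on closed Riemannian manifolds}, arXiv:2112.03480.

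\bibitem{GS} N.~Garc\'ia Trillos and D.~Sanz-Alonso, \emph{The Bayesian formulation and well-posedness of fractional elliptic inverse problems}, arXiv:1611.05475.

\bibitem{GNUW} N.~Guerngar, E.~Nane, S.~Ulusoy and H.~W.~Van Wyk, \emph{A uniqueness determination of the fractional exponents in a three-parameter fractional diffusion}, arXiv:1810.01543.

\bibitem{GL} W.~Guo and L.~Li, \emph{Parametric inference for discretely observed subordinate diffusions}, arXiv:1706.05486.

\bibitem{JK} B.~Jin and Y.~Kian, \emph{Recovery of the order of derivation for fractional diffusion equations in an unknown medium}, SIAM J. Appl. Math., 82 (2022).

\bibitem{LL} Y.-H.~Lin and H.~Liu, \emph{Sharp entanglement and decay thresholds for fractional elliptic operators}, arXiv:2611.34585.

\bibitem{RS} A.~R\"uland and M.~Salo, \emph{The fractional Calder\'on problem: low regularity and stability}, Nonlinear Anal., 193 (2020).

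\bibitem{Sato} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Si} A.~Sikora, \emph{Riesz transform, Gaussian bounds and the method of wave equation}, Math. Z., 247 (2004), pp.~643--662.

\bibitem{SV} J.~Sprekels and E.~Valdinoci, \emph{A new type of identification problems: optimizing the fractional order in a nonlocal evolution equation}, SIAM J. Control Optim., 55 (2017), pp.~70--93.

\bibitem{TU} S.~Tatar and S.~Ulusoy, \emph{A uniqueness result for an inverse problem in a space-time fractional diffusion equation}, Electron. J. Differential Equations, 2013, No.~258, pp.~1--9.

\bibitem{KPM} A.~Wei{\ss}e, G.~Wellein, A.~Alvermann and H.~Fehske, \emph{The kernel polynomial method}, Rev. Mod. Phys., 78 (2006), pp.~275--306.

\bibitem{Y} M.~Yamamoto, \emph{Uniqueness in determining the orders of time and spatial fractional derivatives}, arXiv:2006.15046.

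\end{thebibliography}
\end{document}
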